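# Limit Cycles of Stochastic Gradient Descent in High-Dimensional Single-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** At step size $c_\delta/N$, the correlation and the norm of online stochastic gradient descent (SGD) for a single-index model follow a planar ODE, which is usually studied through its fixed points. We ask whether SGD, when it stays bounded, must settle at one of them, and show that it need not. For every noise level, including zero, there are polynomial activations arbitrarily close to $x^2$ in $L^2$ for which randomly initialized SGD learns the teacher to any prescribed accuracy, becomes almost orthogonal to it, and repeats this periodically for superpolynomially many steps. The number of coexisting stable cycles can be arbitrarily large. We also give a local criterion for stable oscillations and verify it for $f(x)=(x^2-1)^2$. For phase retrieval we find an explicit Hopf threshold, beyond which SGD diverges although the radius is stable and the correlation is mean-repelling.

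## 1 Introduction

The classical theory of stochastic gradient descent compares the algorithm with a gradient flow [15, 4]. In fixed dimension and for vanishing step size, the population loss decreases along the limiting trajectory, so that trajectory cannot be periodic.

In high dimensions the comparison changes. When the step size is of order $1/N$, a few summary statistics obey a closed ODE, as found by Saad and Solla [16] and proved in great generality by Ben Arous, Gheissari, and Jagannath [3] and by Collins-Woodfin, Paquette, Paquette, and Seroussi [8]. This ODE is the gradient flow plus a *population corrector* generated by the gradient noise. For a single neuron, the existing analyses describe the escape from an uninformative fixed point, the approach to an informative one, and conditions on the step size for descent [2, 18, 1, 8].

Our starting point is the work of Rangriz [14] on the unconstrained single-index model. At zero correlation, that paper identifies two thresholds for the step size. At one, the radius loses its stable fixed point. At the other, the Ornstein–Uhlenbeck (OU) limit of the rescaled correlation turns from mean-repelling to mean-reverting. It observes that for phase retrieval the two coincide at noise variance $4$. In a planar system, such a coincidence is a place where periodic orbits can be born. This suggests a question: *can the corrector make SGD learn and forget its teacher over and over?*

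Oscillations in training have been studied in other settings. Chaudhari and Soatto [6] argue that anisotropic noise creates circulating probability currents in a diffusion model of SGD. Oscillations also arise from adversarial training [19], from normalization combined with weight decay [12], and from the discrete instability at the edge of stability [9]. Imai, Nishiyama, and Imaizumi [11] study the unlearning of a feature in infinitely wide two-layer networks. We know of no earlier example of a periodic orbit in the high-dimensional limit of plain SGD on a single loss.

In this paper we answer the question affirmatively for one well-specified neuron with Gaussian data, quadratic loss, and constant step size. The oscillation can sweep almost the whole range from orthogonality to exact recovery, and SGD finds it from a random start in $O(N\log N)$ steps. We then analyze the coincidence of the two thresholds. It produces stable cycles for an explicit quartic activation, whereas for phase retrieval it marks the end of a curve of Hopf bifurcations beyond which SGD diverges. The planar tools we use are classical: Liénard's energy argument [13], Pontryagin's perturbation method [7], and the unfolding of the fold–Hopf amplitude equations [10, §7.4]. The main new ingredient, Lemma 5.1, realizes a large family of Liénard systems as limits of the effective dynamics of SGD.

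## 2 Setting and Assumptions

Fix a unit vector $x^*\in\mathbb R^N$. We observe a stream $y_k=f(\langle a_k,x^*\rangle)+\epsilon_k$, where the $a_k$ are i.i.d. standard Gaussian vectors. With $L(x;a,y)=(y-f(\langle a,x\rangle))^2$, online SGD is
$$X_{k+1}=X_k-\delta_N\nabla L(X_k;a_{k+1},y_{k+1}),\qquad \delta_N=\frac{c_\delta}{N},\qquad X_0\sim\mathcal N\Big(0,\frac{\sigma^2}{N}I_N\Big).$$
None of $f$, $c_\delta$, $\sigma$ depends on $N$. The following is assumed throughout.

**Assumption 2.1.**

- (A1) The activation $f$ is a non-constant even polynomial.
- (A2) The $\epsilon_k$ are i.i.d., independent of the features, and centered, with variance $C_\epsilon\ge0$ and all moments finite.

Let $m=\langle x,x^*\rangle$ be the correlation and $r_\perp^2=\|x\|^2-m^2$ the squared radius. We use the summary statistics
$$s=m^2,\qquad \rho=\|x\|^2,\qquad \mathbf u_N(t)=(s,\rho)(X_{\lfloor t/\delta_N\rfloor}),$$
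and put $\Omega=\{0\le s<\rho\}$. With $p=\langle a,x\rangle$ and $z=\langle a,x^*\rangle$, the population loss and the gradient noise are
$$\phi(s,\rho)=\mathbb E[(f(p)-f(z))^2]+C_\epsilon,\qquad \mathsf n(s,\rho)=\mathbb E\big[f'(p)^2\big((f(p)-f(z))^2+C_\epsilon\big)\big].$$

For $Z\sim\mathcal N(0,1)$, write $\overline F(\rho)=\mathbb E[F(\sqrt\rho Z)]$, $\|F\|_{L^2}^2=\mathbb E[F(Z)^2]$, and $\mathsf a=\overline{f'^2}$. An even $f$ has information exponent two [2] when $\mathbb E[f(Z)(Z^2-1)]\neq0$. For even polynomials $F$ and $G$, Gaussian integration by parts gives
$$\mathbb E[F(p)G(z)]=\sum_{j\ge0}\frac{(4s)^j}{(2j)!}\,\overline F^{(j)}(\rho)\,\overline G^{(j)}(1).\tag{1}$$
Hence $\phi$ and $\mathsf n$ are polynomials. In these coordinates, the ballistic limit of [3, 14] is
$$\dot s=s\Lambda,\quad \dot\rho=U,\qquad \Lambda:=-4(\phi_s+\phi_\rho),\quad U:=-4(s\phi_s+\rho\phi_\rho)+4c_\delta\mathsf n,\tag{2}$$
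where the subscripts $s,\rho$ denote partial derivatives. The axis $s=0$ is invariant. On it, $\dot\rho=U(0,\rho)$ is the *radius equation* of [14], and $\frac12\Lambda(0,\rho)$ is the drift coefficient of the rescaled correlation $\sqrt N m$.

**Definition 2.2.** A *launch point* is a fixed point $(0,\rho_e)$ with $\rho_e>0$ at which $U_\rho<0<\Lambda$; that is, the radius is stable and the correlation is mean-repelling. Its *separatrix* is the branch of its unstable manifold in $s>0$.

A *stable cycle* is a non-constant periodic orbit in $\Omega$ whose return map has derivative less than one. It is *reached from $\sigma^2$* if the radius equation carries $\sigma^2$ to a launch point whose separatrix converges to the cycle.

**Remark 2.3.** Hyperbolic saddles, compact pieces of their unstable manifolds, and hyperbolic cycles vary continuously with the vector field. Thus having a stable cycle, and having one reached from $\sigma^2$, both persist under perturbations that preserve the axis and are $C^1$-small on a large enough compact subset of $\Omega$.

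**Remark 2.4.** If $\mathsf n$ were a function of $r_\perp$ alone, (2) would be the gradient flow of $\phi-2c_\delta\int\mathsf n\,\mathrm dr_\perp/r_\perp$ in the variables $(m,r_\perp)$. For spherical SGD the limiting ODE is one-dimensional. Neither situation allows a cycle.

## 3 Main Results

### 3.1 Learning and forgetting

Our first result gives cycles of essentially maximal amplitude. Note that $\rho-2\sqrt s+1=\min_\pm\|x\pm x^*\|^2$.

**Theorem 3.1.** *Let $C_\epsilon\ge0$ and $\sigma,\eta>0$. There are an even polynomial $f$ of information exponent two, with $\|f-x^2\|_{L^2}<\eta$, and an open interval of values of $c_\delta$ for which (2) has a stable cycle reached from $\sigma^2$. The cycle contains*

1. *a point at which $\rho-2\sqrt s+1<\eta$ and $\phi-C_\epsilon<\eta$;*
2. *a point at which $s<\eta$, $|\rho-1|<\eta$, and $\phi-C_\epsilon>4-\eta$.*

For comparison, $4$ is the excess loss of a unit vector orthogonal to $x^*$ in phase retrieval. Cycles can also coexist in any number.

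**Theorem 3.2.** *For every $C_\epsilon\ge0$ and $k\ge1$, there are an even polynomial $f$ of information exponent two and an open interval of values of $c_\delta$ for which (2) has at least $k$ nested stable cycles.*

From a random start, the ballistic limit never leaves the axis. The next theorem works on longer time scales and shows that the algorithm itself follows the cycle.

**Theorem 3.3.** *Let $\gamma(\cdot)$ be a periodic solution of (2) whose orbit is a stable cycle reached from $\sigma^2$. For all $\eta,T,D>0$ there are stopping times $\tau_N$, with $\tau_N/\log N$ bounded in probability, such that*
$$\mathbb P\Big(\sup_{\tau_N\le t\le N^D}\ \inf_{\theta\in\mathbb R}\ \sup_{0\le h\le T}|\mathbf u_N(t+h)-\gamma(\theta+h)|\le\eta\Big)\to1 .$$

**Corollary 3.4.** *For $f$ and $c_\delta$ as in Theorem 3.1, there is $T>0$ such that, for every $D$, the following holds with probability tending to one. Every window of $TN$ consecutive steps between step $N\log^2N$ and step $N^D$ contains an iterate with $\min_\pm\|X_k\pm x^*\|^2<\eta$ and an iterate with $\langle X_k,x^*\rangle^2<\eta$.*

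### 3.2 Onset of oscillations

The two thresholds of [14] coincide when $\Lambda=U=U_\rho=0$ at a point of the axis. The following criterion detects stable cycles near such a point.

**Theorem 3.5.** *Suppose that for $(c_\delta,C_\epsilon)=(c_0,C_0)\in(0,\infty)^2$ and some $\rho_*>0$ we have, at $(0,\rho_*)$,*
$$\Lambda=U=U_\rho=0,\qquad \Lambda_\rho<0,\qquad U_s>0,\qquad U_{\rho\rho}>0,\qquad \mathsf n\,\mathsf a'\ne\mathsf n_\rho\,\mathsf a,$$
*and*
$$\ell:=U_{\rho\rho\rho}-\frac{U_{\rho\rho}}{U_s}\Big(U_{s\rho}+\Lambda_s+\frac{\Lambda_{\rho\rho}U_s-\Lambda_sU_{\rho\rho}}{\Lambda_\rho}\Big)<0.\tag{3}$$
*Then $(c_0,C_0)$ lies in the closure of an open set of parameters $(c_\delta,C_\epsilon)$ for which (2) has a stable cycle, reached from an open interval of values of $\sigma^2$.*

**Corollary 3.6.** *The hypotheses of Theorem 3.5 hold for $f(x)=(x^2-1)^2$, with $\rho_*=1/\sqrt5$, $c_0\approx7.26\times10^{-4}$, and $C_0\approx406$. Hence, for an open set of $(c_\delta,C_\epsilon,\sigma)$, SGD with this activation oscillates in the sense of Theorem 3.3.*

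### 3.3 Example: Phase Retrieval

Let $f(x)=x^2$ and $c_\delta<1/(12+C_\epsilon)$. The radius equation has two positive fixed points $u_-<1<u_+$, and $(0,u_-)$ is a launch point [14]. The only fixed point with $s>0$ is
$$(s_*,1),\qquad s_*=1-\frac{c_\delta C_\epsilon}{1-12c_\delta}.$$
For spherical SGD, this point is stable throughout the range [1]. Without the constraint it need not be. The two thresholds meet at $(c_\delta,C_\epsilon)=(1/16,4)$, where $\ell=270>0$, and a third threshold emerges from that point.

**Theorem 3.7.** *Let $f(x)=x^2$ and $0<C_\epsilon<4$, and set*
$$c_\delta^{\rm Hopf}:=\frac{5}{42+C_\epsilon+\sqrt{C_\epsilon^2+204C_\epsilon+324}}.$$
*Then $c_\delta^{\rm Hopf}<1/(12+C_\epsilon)$, and the following hold.*

1. *If $c_\delta<c_\delta^{\rm Hopf}$, then $(s_*,1)$ is asymptotically stable. For $c_\delta$ slightly below $c_\delta^{\rm Hopf}$, it is surrounded by a repelling cycle.*
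2. *If $c_\delta^{\rm Hopf}\le c_\delta<1/(12+C_\epsilon)$, then the separatrix of $(0,u_-)$ is unbounded. For $0<\sigma^2<u_+$ and every $R$, SGD reaches $\|X_k\|>R$ within $O_{\mathbb P}(N\log N)$ steps.*

For $C_\epsilon=1$, for instance, $c_\delta^{\rm Hopf}=5/66\approx0.0758$. The informative fixed point exists up to $1/13\approx0.0769$, and the stable radius up to $c_\delta^{\rm crit}\approx0.0797$.

## 4 Discussion

The cycles of Theorem 3.1 come from a feedback between the correlation and the norm. As the student aligns with the teacher, its norm grows, and near $\rho=1$ the gradient noise rises steeply. The noise inflates the norm until the loss pushes back. This restoring force shrinks both $m$ and $r_\perp$, while the noise replenishes only $r_\perp$, so the correlation drains away. Once the correlation is small, the large norm can no longer be sustained. The norm drops, the noise subsides, and learning restarts.

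Thus the fixed points of the effective dynamics do not determine the outcome of training. A stable radius and a mean-repelling correlation guarantee that SGD leaves the uninformative region. It may then converge, oscillate, or diverge.

Our examples have limitations. The polynomials in Theorems 3.1 and 3.2 are obtained by approximation, with no bound on their degree, and closeness to $x^2$ in Theorem 3.1 does not extend to derivatives. The quartic of Corollary 3.6 is explicit, but the cycles we construct for it are small. We do not know whether a commonly used activation has large cycles. For phase retrieval, Theorem 3.7 shows that convergence from a random start fails from $c_\delta^{\rm Hopf}$ up to $1/(12+C_\epsilon)$; we do not claim convergence for every smaller step size.

## 5 Proofs

We use three classical facts about smooth planar vector fields.

**(F1)** *Poincaré–Bendixson* [13]. If the $\omega$-limit set of a bounded orbit contains no fixed point, it is a periodic orbit.

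**(F2)** *Butler–McGehee* [17]. If the $\omega$-limit set of a bounded orbit contains a hyperbolic saddle and some other point, then it contains an entire non-constant orbit of the stable manifold of that saddle.

**(F3)** *Poincaré–Pontryagin* [7]. Let $Y_\varepsilon$ be a smooth family with $Y_0$ the Hamiltonian field of $I$ and $\operatorname{div}Y_\varepsilon=\varepsilon\psi+O(\varepsilon^2)$. For $h$ in a compact interval, let $D_h$ be nested discs bounded by closed orbits in $\{I=h\}$, with $I$ increasing outward. Then the return map is $h\mapsto h+\varepsilon\mathcal M(h)+O(\varepsilon^2)$ in $C^1$, where $\mathcal M(h)=\iint_{D_h}\psi$. For small $\varepsilon>0$, each simple zero of $\mathcal M$ therefore yields exactly one nearby cycle, which is stable if $\mathcal M'<0$. There are no cycles near levels where $\mathcal M\neq0$.

### 5.1 Proofs of Theorems 3.1 and 3.2

**Lemma 5.1.** *Let $V,W$ be nonnegative even polynomials, let $C_\epsilon\ge0$, and let $K\subset\Omega$ be compact. There are even polynomials $f_n$ of information exponent two and constants $c_n>0$ such that $\|f_n-x^2\|_{L^2}^2\to\overline V(1)$ and, in $C^2(K)$,*
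$$\phi_{f_n}-C_\epsilon\to3\rho^2-2\rho+3-4s+\overline V(\rho)+\overline V(1),\qquad c_n\mathsf n_{f_n}\to\overline W(\rho).$$
*Consequently, the vector field (2) converges in $C^1(K)$ to $16$ times the field*
$$\dot s=-s\,g(\rho),\quad \dot\rho=s-H(\rho),\qquad g:=\tfrac32(\rho-1)+\tfrac14\overline V',\quad H:=\rho(1+g)-\tfrac14\overline W.\tag{4}$$

*Proof.* By adding small constants and using a diagonal argument, we may assume $V,W>0$. We first construct smooth activations. Take a smooth even $\chi$ supported in $(-\frac12,\frac12)$ with $\int\chi^2\chi'^2=1$, and set
$$\psi_n(x)=n\sum_{j\in\mathbb Z}\chi\big(n^4(x-j/n)\big),\qquad f_n=x^2+\sqrt{2V}\cos(nx)+W^{1/4}\psi_n,\qquad c_n=n^{-9}.$$

In the following estimates, the constants grow at most polynomially in $x$. The support of $\psi_n$ meets each unit interval in measure $O(n^{-3})$. Off this support, $f_n=O(1)$ and $f_n'=O(n)$. On it,
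$$f_n=W^{1/4}\psi_n+O(1),\qquad f_n'=W^{1/4}\psi_n'+O(n),\qquad \psi_n=O(n),\qquad\psi_n'=O(n^5).$$
Each spike of $c_n\psi_n^2\psi_n'^2$ has integral $1/n$, and the spikes are $1/n$ apart. Together with the Riemann–Lebesgue lemma, this gives
$$f_n\to x^2,\quad f_n^2\to x^4+V,\quad c_nf_n'^2\to0,\quad c_nf_n'^2f_n\to0,\quad c_nf_n'^2f_n^2\to W.\tag{5}$$
These limits hold weakly as measures on bounded intervals. The $L^1$ norms on $[x,x+1]$ are bounded polynomially in $x$, uniformly in $n$.

For even $F$ and $G$, the expectation $\mathbb E[F(p)G(z)]$ is the integral of $F\otimes G$ against
$$\frac1{2\pi\sqrt{\rho-s}}\exp\Big(-\frac{p^2+\rho z^2}{2(\rho-s)}\Big)\cosh\Big(\frac{\sqrt s\,pz}{\rho-s}\Big).$$
This kernel is smooth on $\Omega\times\mathbb R^2$, including at $s=0$. For some $R=R(K)\geq1$, each of its derivatives is $O(e^{-(p^2+z^2)/2R})$ uniformly on $K$.

Expand the squares in $\phi$ and $c_n\mathsf n$. Every term has the form $\mathbb E[F(p)G(z)]$, with $F$ and $G$ constant or among the five functions in (5). Products of these measures converge weakly, and the kernels and their derivatives are equicontinuous with uniform Gaussian tails. The stated limits in $C^2(K)$ follow. From (5) we also get $\|f_n-x^2\|_{L^2}^2\to\overline V(1)$ and $\mathbb E[f_n(Z)(Z^2-1)]\to2$.

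Finally, even polynomials are dense among the even functions in the Sobolev space $W^{1,4}(\mathcal N(0,R))$ [5]. By Hölder's inequality, the five functions in (5) depend continuously, in $L^1(\mathcal N(0,R))$, on $f_n$ in this space. We may therefore replace each $f_n$ by a sufficiently close even polynomial. Substituting the limits into (2) gives (4). ∎

Now fix $\beta\in(0,1)$, and let $V,W$ be the monomials with $\overline V=4\beta\rho^{2M+1}/(2M+1)$ and $\overline W=8\beta\rho^{M+1}$. Then
$$g=\tfrac32(\rho-1)+\beta\rho^{2M},\qquad H=\tfrac12\rho(3\rho-1)-2\beta\rho^{M+1}+\beta\rho^{2M+1}.\tag{6}$$

**Lemma 5.2.** *For large $M$, the system (4), (6) has a stable cycle reached from every $\sigma^2>0$. The cycle contains a point with $\rho=1$ and $s<1-\beta$. It also contains a point with $\rho<1$ that tends to $(1,1)$ as $M\to\infty$.*

*Proof.* All asymptotics are as $M\to\infty$.

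*Step 1: the shape of $g$ and $H$.* We have $g'\ge\frac32$, so $g$ has a unique positive zero $\rho_*$. Moreover $\rho_*<1$ and $\rho_*\to1$. Put $b=\rho_*^M$. Since $\beta b^2=\frac32(1-\rho_*)$, we have $b\to0$. Then $M(1-\rho_*)\sim\log(1/b)\to\infty$, and so $Mb^2\to\infty$. The only fixed point with $s>0$ is $(s_*,\rho_*)$, where
$$s_*=H(\rho_*)=\rho_*(1-2\beta b)\to1.$$

Let $\rho_0=1-\beta b/2$, so that $\rho_*-\rho_0\sim\beta b/2$. Since $\rho_0^M\le2/(\beta Mb)=o(b)$,
$$H(\rho_0)\ge1-\tfrac54\beta b-o(b)>s_*.$$
Also $H<0$ on $(0,\frac13]$, $H(1)=1-\beta<s_*$, and $H(2^{1/M})>1$. Hence $H-s_*$ vanishes at some $\rho_1\in(\frac13,\rho_0)$, at $\rho_*$, and at some $\rho_2\in(1,2^{1/M})$. By Descartes' rule of signs, these are all its positive zeros and they are simple. Therefore $H'(\rho_*)<0$, so the fixed point is a source, and
$$g\cdot(s_*-H)>0\quad\text{on }(\rho_1,\rho_2)\setminus\{\rho_*\}.\tag{7}$$

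Let $\rho_e\in(\frac13,\rho_1)$ be the first positive zero of $H$. Rolle's theorem gives one zero of $H'$ in $(0,\rho_e)$ and two in $(\rho_1,\rho_2)$, and Descartes' rule allows no more. Thus
$$H'>0\quad\text{on }[\rho_e,\rho_1]\cup[\rho_2,\infty).\tag{8}$$
On $[\rho_1,\rho_*]$ we have $H\geq s_*$. For $\rho\ge\rho_*$,
$$H/\rho=\tfrac32(\rho-1)+1-\beta+\beta(\rho^M-1)^2>0.$$
So $\rho_e$ is the only positive zero of $H$. Since $g(\rho_e)<0$, the point $(0,\rho_e)$ is a launch point, and it attracts the whole positive axis.

Let $G(\rho)=\int_{\rho_*}^\rho g$. Then $G(\rho_1)\ge\frac34(\rho_*-\rho_0)^2$, so $MG(\rho_1)\to\infty$. On the other hand,
$$G(\rho_2)\le\int_0^{2^{1/M}}\beta\rho^{2M}\,\mathrm d\rho+\tfrac34(2^{1/M}-1)^2=O(1/M).$$
Since $H\le\frac12\rho(3\rho-1)$ on $[0,1]$, we have $\rho_1\to1$. Also $|g|\le\frac32$ on $[0,\rho_*]$. Hence
$$G(\rho_2)<G(\rho_1)\to0.\tag{9}$$

*Step 2: the separatrix converges to a periodic orbit.* We have $\frac{\mathrm d}{\mathrm dt}\log(s/\rho)=1-s/\rho-2\beta\rho^M$. For $1-2\beta4^{-M}<q<1$, the compact set $\{\frac14\le\rho\le2,\ 0\le s\le q\rho\}$ is therefore forward invariant, and it contains the separatrix.

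The $\omega$-limit set $\Gamma$ of the separatrix does not contain the source. The stable manifold of the launch point lies in the axis, and both of its branches leave the compact set in backward time. By (F2), $\Gamma$ does not contain the launch point either. By (F1), $\Gamma$ is a periodic orbit.

*Step 3: the orbit is large.* When $\dot\rho=0$ we have $\ddot\rho=-sg$. So along $\Gamma$, the critical points of $\rho$ are minima below $\rho_*$ and maxima above it. The ray $\{\rho=\rho_*,\ s>s_*\}$ is transversal, so $\Gamma$ crosses it exactly once per period. Thus $\rho$ increases from $\rho_{\min}<\rho_*$ to $\rho_{\max}>\rho_*$ with $s>H$, and then returns with $s<H$. The crossing of the ray has $s_*<s<\rho_*$, so it tends to $(1,1)$.

Consider the energy
$$E=s-s_*-s_*\log(s/s_*)+G(\rho),\qquad \dot E=g\cdot(s_*-H).$$
By (7), $E$ increases in the strip $\rho_1\le\rho\le\rho_2$. Hence $\Gamma$ is not contained in that strip.

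Suppose that $\rho_{\max}\le\rho_2$. Then $\rho_{\min}<\rho_1$, so $\Gamma$ enters the strip at $\rho_1$ with $s>s_*$ and $E\ge G(\rho_1)$. It arrives at $\rho_{\max}$ with $s=H(\rho_{\max})\le s_*$. Since $s$ increases while $\rho<\rho_*$, the orbit passes $s=s_*$ at some $\rho\in(\rho_*,\rho_2]$. There $E\le G(\rho_2)$, which contradicts (9).

So $\rho_{\max}>\rho_2>1$. On its way back, $\Gamma$ crosses $\rho=1$ with $s<H(1)=1-\beta$. At that point $E$ exceeds a positive constant depending only on $\beta$. If $\rho_{\min}\ge\rho_1$, then $H(\rho_{\min})\ge s_*$, so the orbit would reach $s=s_*$ without leaving the strip. There $E\le G(\rho_1)\to0$, a contradiction. Hence $\rho_{\min}<\rho_1$. Also $\rho_{\min}>\rho_e$, because $H(\rho_{\min})>0$.

*Step 4: the orbit is stable.* This is Liénard's argument. Start near $\Gamma$ at $(s_0,\rho_1)$ with $s_0>s_*$. The lines $\rho=\rho_1$ and $\rho=\rho_2$ cut one turn into four arcs. The change of $E$ along an arc inside the strip, respectively outside it, is
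$$\int_{\rho_1}^{\rho_2}\frac{g\cdot(s_*-H)}{|s(\rho)-H|}\,\mathrm d\rho,\qquad\text{respectively}\qquad-\int\big|H(\rho(s))-s_*\big|\,\frac{|\mathrm ds|}{s}.$$
Increasing $s_0$ moves all four arcs outward. By (7) and (8), none of the four contributions increases. The contribution of the first arc has strictly negative derivative, since $\partial s(\rho)/\partial s_0>0$ by the variational equation. Using $E$ as a coordinate on the section, the return map therefore has derivative less than one. ∎

**Proof of Theorem 3.1.** Choose $\beta$ with $4(1-\beta)<\eta$, and then take $M$ large. On $[0,1]$ we have $0\le\overline V\le2/M$. At the point of Lemma 5.2 with $\rho=1$, the limiting excess loss of Lemma 5.1 exceeds $4-4(1-\beta)$. At the other point it tends to zero. Thus the limiting system has all the stated properties, with strict inequalities. By Lemma 5.1 and Remark 2.3, so does (2) for $f=f_n$ with $n$ large and $c_\delta$ near $c_n$. ∎

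**Proof of Theorem 3.2.** Let $\xi=\rho-\frac13$. Let $R$ be a polynomial with $R'(\xi)=\sum_{j=0}^{2k}b_j\xi^{2j}$ and $b_{2k}=1$. Take $V=4x^2$, and let $W$ be the even polynomial with
$$\overline W=\tfrac16+9\rho^2+4\varepsilon R(\xi).$$
Then $W=\frac16+3x^4+\varepsilon\widetilde R$, where $\widetilde R$ is even with positive leading coefficient. So $W>0$ for small $\varepsilon>0$. The system (4) becomes
$$\dot s=-\tfrac32s\xi,\qquad\dot\xi=s-\tfrac1{24}+\tfrac34\xi^2+\varepsilon R(\xi).$$
For $\varepsilon=0$ it is Hamiltonian, with $I=\frac34s\xi^2+\frac12(s-\frac1{24})^2$. This function has a nondegenerate minimum at $(s,\rho)=(\frac1{24},\frac13)\in\Omega$. Near that point,
$$\mathcal M=\sum_jb_j\mathcal M_j,\qquad \mathcal M_j(h)=\iint_{D_h}\xi^{2j}\asymp h^{j+1}\quad(h\downarrow0).$$
Choose $b_{2k-1},\dots,b_0$ successively, with alternating signs and each sufficiently small, so that $\mathcal M$ changes sign at least $2k$ times. By Sard's theorem applied to $\mathcal M/\mathcal M_0$, a small change of $b_0$ makes all zeros simple. At least $k$ of them have $\mathcal M'<0$. Now apply (F3), then Lemma 5.1 and Remark 2.3. ∎

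### 5.2 Proofs of Theorem 3.3 and Corollary 3.4

Write $\delta=\delta_N$ and $\zeta=2f'(p)(f(p)-f(z)-\epsilon)$. One step of SGD changes $m$ and $\rho$ by
$$\Delta m=-\delta\zeta z,\qquad\Delta\rho=-2\delta\zeta p+\delta^2\zeta^2\|a\|^2.\tag{10}$$
The first lemma is a standard quantitative form of the ballistic limit; compare [3, 8].

**Lemma 5.3.** *Let $\mathcal K\subset\{0\le s\le\rho\}$ be a compact set from which the solutions $\mathbf u$ of (2) exist on $[0,T]$. For all $\eta,j>0$, uniformly over $\mathbf u_N(0)=\mathbf u(0)\in\mathcal K$,*
$$\mathbb P\Big(\sup_{t\le T}|\mathbf u_N(t)-\mathbf u(t)|>\eta\Big)=O(N^{-j}).$$

*Proof.* Stop the chain when $\rho$ exceeds by one its maximum along these solutions. Given the current iterate, $\mathbb E[\zeta a]=2m\phi_sx^*+2\phi_\rho x$. Since $\zeta$ depends on $a$ only through a two-dimensional projection, $\mathbb E[\zeta^2\|a\|^2]=4N\mathsf n+O(1)$.

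By (10), the increment of $(s,\rho)$ has conditional mean $\delta(s\Lambda,U)+O(\delta^2)$, and conditional $L^q$ norm $O(\delta)$ for every $q$. By the Burkholder–Davis–Gundy inequality, the maximum of the martingale part over $T/\delta$ steps has $L^q$ norm $O(\delta^{1/2})$. Markov's and Gronwall's inequalities complete the proof. ∎

**Lemma 5.4.** *Suppose that the radius equation carries $\sigma^2$ to a launch point $(0,\rho_e)$ whose separatrix meets an open set $\mathcal O$. Then $\mathbf u_N$ enters $\mathcal O$ in time $O_{\mathbb P}(\log N)$.*

*Proof.* By the Hartman–Grobman theorem and continuous dependence, the launch point has a neighborhood from which every solution with $s>0$ enters $\mathcal O$. Shrink it so that, on it, $\Lambda\ge\kappa>0$ and $\Sigma:=\mathbb E[\zeta^2z^2]\in[\Sigma_0,\Sigma_1]$ with $\Sigma_0>0$.

Choose $w>0$, and then $s_0>0$, with two properties. The neighborhood contains $[0,3s_0]\times J$, where $J=[\rho_e-2w,\rho_e+2w]$, and $U$ points strictly toward $\rho_e$ on $[0,2s_0]\times\{\rho_e\pm w\}$. Let $\mathcal B=[0,s_0]\times[\rho_e-w,\rho_e+w]$.

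Since $\mathbf u_N(0)\to(0,\sigma^2)$ in probability, Lemma 5.3 places the chain in $\mathcal B$ at some fixed time, with probability tending to one. Restart the clock there, and let $\tau$ be the first step outside $[0,s_0]\times J$.

*The exit time.* Put $\Psi(m)=\log(m^2+L\delta)$ with $L=3\Sigma_1/\kappa$, and let $v=m^2/(L\delta)$. We have $\mathbb E[\Delta m]=\delta m\Lambda/2$, $\mathbb E[(\Delta m)^2]=\delta^2\Sigma$, and $|\Psi'''|=O(\delta^{-3/2})$. Before $\tau$, Taylor's formula gives
$$\mathbb E[\Delta\Psi\mid X_k]\ge\delta\Big(\frac{\kappa v}{1+v}+\frac\Sigma L\,\frac{1-v}{(1+v)^2}\Big)-O(\delta^{3/2})\ge\frac{\delta\Sigma_0}{2L}.$$
The last step uses $\kappa\geq3\Sigma/L$ and $3v(1+v)+1-v\ge(1+v)^2$.

Now $\Psi\ge\log(L\delta)$. Bounding the last squared increment by the sum of all of them gives $\mathbb E[m_{\tau\wedge N^2}^2]\le2s_0+2\Sigma_1\delta^2N^2=O(1)$. Optional stopping yields $\delta\,\mathbb E[\tau\wedge N^2]=O(\log N)$. Hence $\delta\tau=O_{\mathbb P}(\log N)$.

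*The exit location.* For small $T_1>0$, solutions started in $\mathcal B$ keep $s\le2s_0$ on $[0,T_1]$. They therefore keep $|\rho-\rho_e|\le w$, and by compactness they end with $|\rho-\rho_e|\le w'$ for some $w'<w$.

Apply Lemma 5.3 to the first $N$ blocks of $\lfloor T_1/\delta\rfloor$ steps. With probability tending to one, every block that starts in $\mathcal B$ stays in $[0,3s_0]\times J$ and ends with $|\rho-\rho_e|\le w$. Thus, at step $\tau$, the chain lies in $[s_0,3s_0]\times J$ with probability tending to one.

Every solution started in this compact set enters $\mathcal O$. By a finite covering and Lemma 5.3, so does the chain, within a bounded additional time. ∎

**Proof of Theorem 3.3.** Let $\Gamma$ be the cycle. By hyperbolicity there is $T_2$ such that, near $\Gamma$, the time-$T_2$ map at least halves the distance to $\Gamma$. Choose $\eta'<\eta$ so small that this holds on the open $\eta'$-neighborhood $\mathcal O$ of $\Gamma$. Require also that each solution started in $\mathcal O$ stays within $\eta/2$ of a time shift of $\gamma$ on $[0,T_2+T]$.

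Let $\tau_N$ be the hitting time of $\mathcal O$. By Lemma 5.4, $\tau_N=O_{\mathbb P}(\log N)$. Split the later steps into blocks of length $\lfloor T_2/\delta\rfloor$. At the start of each block, apply Lemma 5.3 with horizon $T_2+T$ and accuracy $\eta'/2$. Outside an event of probability $O(N^{-j})$, a block that starts in $\mathcal O$ also ends in $\mathcal O$, and the required estimate holds for all $t$ in that block. A union bound over $O(N^D)$ blocks, with $j>D$, proves the theorem. ∎

**Proof of Corollary 3.4.** Apply Theorem 3.3 with a horizon longer than the period. Take the accuracy small enough to preserve the strict inequalities of Theorem 3.1. ∎

### 5.3 Proofs of Theorem 3.5 and Corollary 3.6

**Proof of Theorem 3.5.** *Step 1: normal form.* All derivatives below are evaluated at $(0,\rho_*)$ and $(c_0,C_0)$. Put
$$\lambda=-\Lambda_\rho,\qquad A=\tfrac12U_{\rho\rho},\qquad B=U_s,\qquad A_3=\tfrac16U_{\rho\rho\rho},$$
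and let $B_1$ be the bracket in (3). Then $3A_3-AB_1/B=\ell/2$.

The function $\Lambda$ does not depend on $(c_\delta,C_\epsilon)$. Use $\xi=-\Lambda(s,\rho)/\lambda$ as a local coordinate in place of $d=\rho-\rho_*$, so that $\dot s=-\lambda s\xi$ exactly. Give $d$ and $\xi$ weight one and $s$ weight two, and write $O_j$ for terms of weight at least $j$. At $(c_0,C_0)$,
$$\xi=d+\frac{\Lambda_s}{\Lambda_\rho}s+\frac{\Lambda_{\rho\rho}}{2\Lambda_\rho}d^2+O_3,\qquad \dot d=Ad^2+Bs+A_3d^3+U_{s\rho}\,sd+O_4.$$
Differentiating the first identity and eliminating $d$ gives
$$\dot\xi=A\xi^2+Bs+A_3\xi^3+B_1s\xi+O_4.$$

The field is affine in $(c_\delta,c_\delta C_\epsilon)$. Varying these parameters adds $\mu_0+\mu_1\xi$ to $\dot\xi$, and the condition $\mathsf n\mathsf a'\ne\mathsf n_\rho\mathsf a$ says that $(\mu_0,\mu_1)$ is an invertible affine function of them. The other coefficients change by $O(|\mu_0|+|\mu_1|)$.

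For a constant $\vartheta$ to be chosen, set
$$\mu_0=-A\varepsilon^2,\qquad \mu_1=\nu\varepsilon^2,\qquad \nu=\tfrac12|\ell|\vartheta-AB_1/B.$$
In the variables $x=\xi/\varepsilon$, $y=s/\varepsilon^2$ and time $\varepsilon t$, we obtain a smooth family of fields $F_\varepsilon$:
$$x'=A(x^2-1)+By+\varepsilon(\nu x+A_3x^3+B_1xy)+O(\varepsilon^2),\qquad y'=-\lambda xy.$$
Let $\alpha=2A/\lambda>0$ and $Y_\varepsilon=y^{\alpha-1}(1-\varepsilon B_1x/B)F_\varepsilon$. A direct computation gives, uniformly on bounded subsets of $\{y>0\}$,
$$\operatorname{div}Y_\varepsilon=\tfrac12\varepsilon|\ell|\,y^{\alpha-1}\big(\vartheta-x^2+O(\varepsilon)\big).\tag{11}$$

*Step 2: the cycle.* The field $Y_0$ is Hamiltonian, with
$$I=y^\alpha\Big(\frac\lambda2(x^2-1)+\frac{By}{\alpha+1}\Big).$$
Let $D_h=\{y>0,\ I<h\}$. The region $D_0$ is bounded by the axis and a parabola, both of which join the saddles $(\pm1,0)$ of $F_0$. It is filled by closed orbits around $(0,A/B)$, which is the only critical point of $I$ there. Let $h_0$ be the value of $I$ at this point.

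Let $Q(h)$ be the mean of $x^2$ on $D_h$ under the finite measure $y^{\alpha-1}\mathrm dx\,\mathrm dy$. Then $Q$ is smooth on $(h_0,0)$ and continuous at $0$, with $Q(h_0+)=0<Q(0)$. Choose a regular value $\vartheta\in(0,Q(0))$ of $Q$. At the largest solution $h_1$ of $Q(h)=\vartheta$ we have $Q'(h_1)>0$. By (11) and (F3), there is a stable cycle $\Gamma_\varepsilon$ near $\{I=h_1\}$ for small $\varepsilon$. It encloses the only fixed point with $y>0$ in a neighborhood of $\overline{D_0}$.

*Step 3: the separatrix is trapped.* Let $S_\pm$ be the saddles of $F_\varepsilon$ near $(\pm1,0)$. The saddle $S_-$ is a launch point. Follow its separatrix forward, and the stable branch of $S_+$ in $y>0$ backward, until each first meets $x=0$. These two arcs, the vertical segment between their ends, and the axis bound a region $D^\varepsilon$ that converges to $D_0$.

Since $\vartheta<Q(0)$, the integral of (11) over $D^\varepsilon$ is negative. There is no flux across the two orbits, and none across the axis because $\alpha>0$. So the vertical segment is nondegenerate, and the flow, which is transversal to it, points inward. Thus $\overline{D^\varepsilon}$ is forward invariant and contains the whole separatrix of $S_-$. The stable branch of $S_+$ leaves $\overline{D^\varepsilon}$ in backward time.

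Let $\Gamma'_\varepsilon$ be the $\omega$-limit set of the separatrix. By the preceding paragraph and (F2), it does not contain $S_+$. If it contained $S_-$, then by (F2) it would contain the axis segment between the saddles, and hence $S_+$. The remaining fixed point is shielded by $\Gamma_\varepsilon$. By (F1), $\Gamma'_\varepsilon$ is a periodic orbit, which equals or surrounds $\Gamma_\varepsilon$.

*Step 4: the two orbits coincide.* Suppose that $\Gamma'_\varepsilon\ne\Gamma_\varepsilon$ along a sequence $\varepsilon\to0$. By (F3) and the maximality of $h_1$, the value of $I$ at the upper crossing of $\Gamma'_\varepsilon$ with $x=0$ tends to $0$.

Any given point of $D_0$ other than the center flows in bounded time to the upper part of $x=0$, at nearly its own level of $I$. It therefore lies inside $\Gamma_\varepsilon'$ for small $\varepsilon$. By dominated convergence, the mean of $x^2$ inside $\Gamma'_\varepsilon$ tends to $Q(0)$. But (11) integrates to zero inside a periodic orbit, so this mean tends to $\vartheta<Q(0)$, a contradiction.

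Hence $\Gamma_\varepsilon$ is reached from every $\sigma^2$ near the radius of $S_-$. The parameters tend to $(c_0,C_0)$ as $\varepsilon\to0$, and Remark 2.3 gives openness. ∎

**Proof of Corollary 3.6.** Adding a constant to $f$ does not change the dynamics, so take $f=x^4-2x^2-1$. Formula (1) gives
$$\phi-C_\epsilon=105\rho^4-60\rho^3+6\rho^2+4\rho+57-32s(3\rho-1)-48s^2$$
and $\mathsf n/16=n_0+C_\epsilon a_0+s\,n_1+O(s^2)$, where
$$\begin{aligned}
a_0&=\mathsf a/16=15\rho^3-6\rho^2+\rho,\\
n_0&=135135\rho^7-62370\rho^6+10395\rho^5-420\rho^4+765\rho^3-330\rho^2+57\rho,\\
n_1&=-75600\rho^4+26880\rho^3+20160\rho^2-6144\rho+528 .
\end{aligned}$$
With $P=420\rho^4-180\rho^3+12\rho^2+4\rho$, it follows that
$$\Lambda/4=192s-12(7\rho-3)(5\rho^2-1),\qquad U/4=-P+s(192\rho-32)+96s^2+c_\delta\mathsf n.$$
So $\Lambda(0,\rho_*)=0$ at $\rho_*=1/\sqrt5$. The exact Taylor coefficients at $\rho_*$ are as follows.

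| order | $P$ | $a_0$ | $n_0$ |
|---|---|---|---|
| 0 | $19.2-32\rho_*$ | $4\rho_*-1.2$ | $1706.88\rho_*-581.76$ |
| 1 | $360\rho_*-104$ | $10-12\rho_*$ | $10162.56-15964.8\rho_*$ |
| 2 | $516-540\rho_*$ | $45\rho_*-6$ | $136598.4\rho_*-38256$ |
| 3 | $1680\rho_*-180$ | $15$ | $210744-251160\rho_*$ |

Also $n_1(\rho_*)=1536-768\rho_*$ and $n_1'(\rho_*)=9984-20160\rho_*$.

The conditions $U=U_\rho=0$ form a linear system for $(16c_0,16c_0C_0)$. Its determinant is $n_0a_0'-n_0'a_0\approx-938.70$, which also shows that $\mathsf n\mathsf a'\ne\mathsf n_\rho\mathsf a$. Its solution is $16c_0\approx0.0116216$ and $16c_0C_0\approx4.71918$. At these values,
$$\tfrac14(U_s,\ U_{s\rho},\ U_{\rho\rho},\ U_{\rho\rho\rho})\approx(67.7,\ 203.3,\ 115.0,\ 3860),$$
$$\tfrac14(\Lambda_s,\ \Lambda_\rho,\ \Lambda_{\rho\rho})\approx(192,\ -7.003,\ -767.0).$$
All the sign conditions hold, and every term of the bracket in (3) is positive. Therefore
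$$\ell<U_{\rho\rho\rho}-U_{\rho\rho}\frac{\Lambda_{\rho\rho}}{\Lambda_\rho}<4\,(3900-114\cdot109)<0.\qquad∎$$

### 5.4 Proof of Theorem 3.7

Write $c=c_\delta$, $C=C_\epsilon$, and $\xi=\rho-1$. By (1),
$$\phi=3\rho^2-2\rho+3-4s+C,\qquad \mathsf n=4\big(15\rho^3-6\rho^2+(3+C)\rho+12s(1-2\rho)\big).$$
After dividing the vector field by $8$, the system (2) becomes
$$\dot s=-3s\xi,\qquad\dot\xi=P(\xi)+2(1-12c)(1-\kappa\xi)s,\qquad\kappa=\frac{24c}{1-12c},$$
where $P=\sum_{j\le3}P_j\xi^j$ has coefficients
$$P_0=2c(12+C)-2<0,\qquad P_1=P_0+48c-3,\qquad P_2=78c-3,\qquad P_3=30c.$$
At $(s_*,1)$ the Jacobian has positive determinant, and its trace is
$$\mathrm{tr}=P_1+\kappa P_0=-5+24c+2cC\,\frac{1+12c}{1-12c}.$$
The trace has positive derivative in $c$. It equals $-5$ at $c=0$ and $3(4-C)/(12+C)>0$ at $c=1/(12+C)$. Its zero is the smaller root of $24(12-C)c^2-(84+2C)c+5$, which is $c_\delta^{\rm Hopf}$. This proves the inequality in the theorem and the stability claim.

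Now suppose that $\mathrm{tr}\ge0$. Then $P_1>0$, so $c>1/16$ and $P_2>0$. Multiply the field by $s^{\alpha-1}/(1-\kappa\xi)$, with $\alpha=2P_2/3>0$. On $\{s>0,\ \xi<1/\kappa\}$, the divergence of the result is
$$\frac{s^{\alpha-1}}{(1-\kappa\xi)^2}\Big[\mathrm{tr}+\xi^2\big(\kappa P_2+P_3(3-2\kappa\xi)\big)\Big],\tag{12}$$
which is positive for $\xi\ne0$. At $\xi=1/\kappa$ the bracket equals $\kappa P(1/\kappa)$. Hence $P(1/\kappa)>0$, and since $P(0)<0$, we get $P>0$ on $[1/\kappa,\infty)$.

*Part 1.* Let $c=c_\delta^{\rm Hopf}$. Take one turn of an orbit at a small distance $r$ from the fixed point, and close it by a segment of $\xi=0$. The integral of (12) over the enclosed region is positive and of exact order $r^4$. The flux through the segment is of order $r$ times the outward displacement. So the displacement is positive and of exact order $r^3$; that is, the first Lyapunov coefficient is positive. The fixed point is therefore repelling at $c_\delta^{\rm Hopf}$, and Hopf's theorem [10, §3.4] gives a repelling cycle for $c$ slightly smaller.

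*Part 2.* The fixed point $(s_*,1)$ is now repelling. Suppose that the separatrix is bounded. If it reached $\xi=1/\kappa$, it would stay beyond that line, since $P(1/\kappa)>0$. Then $s\to0$ and $\dot\xi=P(\xi)-o(1)$, which contradicts boundedness. So it stays in $\xi<1/\kappa$.

While $\xi<0$, the coordinate $s$ increases. The separatrix cannot converge to $(s_*,1)$, so it crosses $\xi=0$ with $s>s_*$. While $\xi>0$, the coordinate $s$ decreases. The separatrix then either converges to $(0,u_+)$ or returns to $\xi=0$ at some $s_2<s_*$.

In the first case, the separatrix and the axis bound a region with zero flux. In the second case, the separatrix, the axis, and the segment $\{\xi=0,\ 0\le s\le s_2\}$ bound a region. The flow enters it across the segment, where $\dot\xi<0$, so the outward flux is negative. Both cases contradict the positivity of (12).

Thus the separatrix is unbounded, and since $s\le\rho$, it meets $\{\rho>R^2\}$. The radius equation carries every $\sigma^2\in(0,u_+)$ to $u_-$, so Lemma 5.4 completes the proof. ∎
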